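# The Indegree Cost of Learning Bounded-Variance Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian DAGs with equal error variances, bounded marginal variances and strong edges, the dependence of sample complexity on the maximum indegree $d$ has been unresolved. The guarantee for the polynomial-time algorithm HOST is quadratic in $d$, whereas known lower bounds allow a sample size that does not depend on $d$ once the outdegree is fixed. We show that the correct exponent of $d$ is one. For every $\eta>0$, we construct models with edge weights of magnitude between $1/2$ and $2$, variances at most $200$, outdegree $O(\log d)$ and polynomially many nodes, in which $d^{1-\eta}$ observations cannot reveal whether one specified edge is present. This remains true when the ordering and all other edges are supplied. The sample complexity is therefore exponential in the outdegree. The proof builds a fully observed network that imitates a latent confounder. Conversely, a rearrangement of HOST recovers the DAG in polynomial time from $O(d+\Omega_{\max}\log p)$ observations, where $p$ is the number of nodes and $\Omega_{\max}$ is the largest diagonal entry of the precision matrix.

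## 1 Introduction

A Gaussian linear DAG model with equal error variances is identifiable from observational data (Peters and Bühlmann, 2014). The cost of learning it is commonly summarized as $d\log p$, for $p$ nodes and maximum indegree $d$. Gao et al. (2022) prove upper and lower bounds of this form when the covariance spectrum lies in $[M^{-1},M]$. However, Daskalakis et al. (2025) observe that $M^2-1\ge dB_{\min}^2$, where $B_{\min}$ is the smallest edge strength. Fixing the spectrum and the edge strength thus bounds $d$, so a larger class is needed to study growing indegree. They propose bounding only the marginal variances, and give a polynomial-time algorithm whose sample size scales as $d^4$.

Shin et al. (2026) reduce this dependence to $d^2$ with their algorithm HOST. Their analysis of parent recovery contains a sharper bound. Once a compatible ordering is available, their structural thresholding step succeeds with

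$$
n\gtrsim d+\frac{\Sigma_{\max}\Omega_{\max}}{B_{\min}^2}\log p, \tag{1}
$$

where $\Sigma_{\max}$ and $\Omega_{\max}$ are the largest diagonal entries of the covariance and precision matrices. Here $d$ is not multiplied by $\log p$. It appears only because the method fits a regression on each parent set that it has already found.

This raises the question of whether the first term of (1) is needed. The target is the graph, and functionals of a $d$-dimensional regression can sometimes be estimated from about $\sqrt d$ observations without fitting the coefficients (Dicker, 2014; Kong and Valiant, 2018).

**Table 1.** Sample sizes for exact recovery with unit error variances, constant $B_{\min}$ and $\Sigma_{\max}$, and $\Omega_{\max}\le T$. The earlier lower bound is stated without a variance restriction. The last row assumes $20\log d\le T\le d$ and $p\ge d^{C_\eta}$.

| Reference | Bound | Sample size | Time |
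|---|---|---|---|
| Daskalakis et al. (2025), Alg. 1 | upper | $dT\log(p/d)$ | $p^{O(d)}$ |
| Daskalakis et al. (2025), Alg. 2 | upper | $d^4T^3\log p$ | polynomial |
| Shin et al. (2026) | upper | $d^2T\log p$ | polynomial |
| Theorem 4.2 | upper | $d+T\log p$ | polynomial |
| Daskalakis et al. (2025) | lower | $T\log p$ | any |
| Corollary 4.3 | lower | $d^{1-\eta}+T\log p$ | any |

We show that the term cannot be replaced by any smaller power of $d$. The reason is that many small perturbations of strong edges can jointly carry a confounder, and the network can be arranged so that too small a sample cannot adjust for it. We make three contributions.

- **A nearly linear lower bound for one edge.** Testing a single edge can require $d^{1-\eta}$ observations when the second term of (1) is only $O(\log^2d)$. The bound applies to all procedures.
- **A matching exponent in polynomial time.** On the class in Table 1, the sample size (1) suffices without a supplied ordering.
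- **Exponential dependence on the outdegree.** With no indegree restriction, the minimax sample size is $e^{\Theta(T)}+\Theta(T\log p)$ for large $T$ and $p$.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The symbols $\mathcal L$, $\mathrm{TV}$, $\mathrm{KL}$, $W_2$ and $I(\cdot\,;\cdot)$ denote a law, total variation distance, Kullback–Leibler divergence, quadratic Wasserstein distance and mutual information. The relations $\lesssim$ and $\gtrsim$ hide universal constants. A random sign is uniform on $\{-1,1\}$.

### 2.2 Bounded-Variance Gaussian DAG Models

**Model class.** We observe $n$ independent copies of $X\in\mathbb R^p$, where

$$
X_j=\sum_{i\in\mathrm{Pa}(j)}B_{ij}X_i+\varepsilon_j,\qquad \varepsilon_j\overset{\rm ind}{\sim}N(0,\sigma_j^2),
$$

and the nonzero entries of $B$ form a DAG $G$. With unit error variances, $\Omega_{ii}=1+\sum_jB_{ij}^2$. Let $\mathcal M(p,d,T)$ consist of the models with unit error variances, indegree at most $d$, and

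$$
\tfrac12\le |B_{ij}|\le2\ \text{ on every edge},\qquad \Sigma_{\max}\le200,\qquad \Omega_{\max}\le T.
$$

On this class, $\Omega_{\max}-1$ is within a factor of four of the maximum outdegree. Let $n^*(p,d,T)$ be the least $n$ at which some estimator recovers $G$ with probability at least $2/3$ throughout the class.

**Identifiability margin.** Our upper bound also covers unequal error variances, under the assumption of Shin et al. (2026). A set $S$ is ancestral if it contains the parents of its members. A node outside $S$ is a source if all its parents lie in $S$. The model has margin $\tau_\star$ if, for each ancestral $S$, the smallest value of $\mathrm{Var}(X_j\mid X_S)$ among remaining nonsources exceeds the smallest value among sources by at least $\tau_\star$. Unit error variances give $\tau_\star=B_{\min}^2$.

## 3 Hiding Weak Effects Behind Strong Edges

### 3.1 Indegree Under Bounded Variances

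A node with $d$ strong independent parents has variance of order $d$. Large indegree in our class therefore requires cancellation, and the outdegree limits how much cancellation is possible.

**Proposition 3.1 (Largest Indegree).** *Every model with unit error variances and at least one edge has maximum indegree at most $B_{\min}^{-2}(2\Sigma_{\max})^{\Omega_{\max}/B_{\min}^2}$.*

See Appendix A.1 for the proof. Reaching indegree $d$ in our class thus requires $T\gtrsim\log d$.

**Motivating example.** Put independent standard Gaussians at the leaves of a complete binary tree of height $k$. Let each internal vertex equal its own error minus the sum of all vertices below it. The sum over any subtree is then a single error term, so every variance is at most $3$. All weights are $-1$, the maximum outdegree is $k$, and the root has $2^{k+1}-2$ parents.

### 3.2 Edge Strengthening

Such trees can turn arbitrarily weak edges into strong ones without adding information about their weights. Given a DAG $G^\circ$, a collection of *test pairs* consists of disjoint pairs $(x,y)$ in which $y$ is a sink and $x\notin\mathrm{Pa}(y)$.

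**Lemma 3.2 (Edge Strengthening).** *Fix a DAG $G^\circ$ with $p^\circ$ nodes and maximum indegree $d^\circ\ge1$, and fix test pairs. Call a model admissible if it has unit error variances, marginal variances at most $6$, weights in $[-1,1]$ on the edges of $G^\circ$, weights in $\{0\}\cup[1,2]$ on the test pairs, and no other edges.*

*There are a DAG $G$ and a randomized map of observations, neither depending on the weights, that send each admissible model to a model with the following properties.*

1. *Its graph is $G$ together with the test pairs that had nonzero weight. No test pair is an edge of $G$.*
2. *It has unit error variances, weights of magnitude in $[1/2,2]$, and $\Sigma_{\max}\le200$.*
3. *It has at most $(d^\circ+1)p^\circ$ nodes and indegree at most $2d^\circ+1$.*
4. *Each edge $i\to j$ of $G^\circ$ contributes at most $\lceil\log_2|\mathrm{Pa}(j)|\rceil+2$ to the outdegree of $i$, and each test pair contributes at most $2$ to that of $x$. New nodes have outdegree at most $\lceil\log_2d^\circ\rceil+1$.*

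The proof is in Appendix A.2. Since a randomized map cannot increase total variation distance, lower bounds for admissible models transfer to models with strong edges.

## 4 Hard Instances and Recovery Guarantees

We first outline the hard instances, which are defined in Appendix B. They are built in three steps and then passed through Lemma 3.2.

**Confounding chains.** Two nodes $x$ and $y$ share $K$ blocks of $m$ parents, and each block has one unknown signal direction. Node $x$ is correlated with the first direction, each direction with the next, and the last with the part of $y$ that is independent of $x$. The direct effect of $x$ on $y$ depends on the sign of this chain. Each link multiplies the information about that sign by $O(n/m)$.

**Nested modules.** The correlations among the parents must themselves be produced by observed nodes of small outdegree. These nodes could expose the parents' errors, which would then serve as instruments for the unknown weights. We prevent this by generating every parent with another chain, recursively. Each level multiplies the exposure by roughly $n/m$, until it is too small to matter.

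**Removing latent variables.** The chains use latent variables. We replace them by unknown averages of many observed variables, delivered through trees with random signs.

**A matching algorithm.** Structural thresholding (Shin et al., 2026) is a polynomial-time rule that assigns parents to each node of an ordered list, using only that node and its predecessors. We use it with clipping parameter zero and a common threshold $\vartheta$, in place of the Lasso in HOST. Split an even sample into halves $I_1,I_2$, start with the empty list $\pi$, and repeat the following steps.

1. For each $j\notin\pi$, run structural thresholding on $I_1$ along $(\pi,j)$, obtaining a parent set $P_j(\pi)$.
2. Regress $X_j$ on $P_j(\pi)$ by least squares on $I_2$. Give $j$ the score $\mathrm{RSS}/(n/2-|P_j(\pi)|)$, or $+\infty$ if $|P_j(\pi)|>n/4$.
3. Append the node of least score, breaking ties by label, and record its parent set.

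### 4.1 Theoretical Guarantees

**Theorem 4.1 (Single-Edge Lower Bound).** *For every $\eta\in(0,1)$ there is a constant $C_\eta\ge3$ such that the following holds for all large $d$ and all $p\ge d^{C_\eta}$. There are DAGs $G_0\subset G_1$ that differ in one edge, and for $i=0,1$ a prior on the models in $\mathcal M(p,d,20\log d)$ with graph $G_i$, whose mixture laws $\mathbb P_0,\mathbb P_1$ for $n\le d^{1-\eta}$ observations satisfy*

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0\qquad(d\to\infty).
$$

Appendix B contains the proof. Every procedure therefore errs with probability at least $1/2-o(1)$ on some model, even if it is told $G_0$, $G_1$ and an ordering compatible with both. By Proposition 3.1, the order $\log d$ for $\Omega_{\max}$ is the smallest that permits indegree $d$.

**Theorem 4.2 (Polynomial-Time Recovery).** *Suppose that the model has margin $\tau_\star$ and*

$$
n\gtrsim d+\left[\Bigl(1+\frac{\sigma_{\max}^2}{\tau_\star}\Bigr)^2+\frac{\Sigma_{\max}\Omega_{\max}}{B_{\min}^2}\right]\log p,
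\qquad
\sqrt{\frac{\Sigma_{\max}\Omega_{\max}\log p}{n}}\lesssim\vartheta<\frac{B_{\min}}2,
$$

*with sufficiently large constant factors. Then the algorithm above recovers $G$ with probability at least $1-2p^{-2}$.*

The proof in Appendix C.1 relies on the parent-recovery theorem of Shin et al. (2026) and on their argument for reusing a hold-out sample.

**Corollary 4.3 (Minimax Sample Size).** *Fix $\eta\in(0,1)$. For large $d$, $p\ge d^{C_\eta}$ and $20\log d\le T\le d$,*

$$
d^{1-\eta}+T\log p\ \lesssim\ n^*(p,d,T)\ \lesssim\ d+T\log p.
$$

*Moreover, there are universal constants $c_1,c_2>0$ such that, for large $T$ and $p\ge e^{c_2T}$,*

$$
e^{c_1T}+T\log p\ \lesssim\ n^*(p,p,T)\ \lesssim\ e^{c_2T}+T\log p.
$$

The corollary is proved in Appendix C.2. Both upper bounds are attained in polynomial time.

### 4.2 Comparison with Existing Lower Bounds

Take $T\asymp\log d$ and $p$ polynomial in $d$. The bound $d\log(p/d)/(M^2-1)$ of Gao et al. (2022) is then $O(\log d)$, and the bound of Daskalakis et al. (2025) is $O(\log^2d)$. Theorem 4.1 gives $d^{1-\eta}$. The usual count of $\binom pd$ parent sets cannot replace it. Indeed, Theorem 4.2 shows that a lower bound of order $d\log(p/d)$ is false on this class.

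The closest statistical precedent is Kong and Valiant (2018). They show that estimating a residual variance can require nearly $d$ observations when the $d$-dimensional design has unknown covariance. Our chains share their idea that an unknown covariance can make low-order moments uninformative. Their design is not required to come from a DAG with strong edges and small outdegree, and their learner does not see a network that generates it. Most of our proof addresses these two differences.

## 5 Conclusion

For Gaussian DAGs with bounded variances and strong edges, the optimal exponent of the indegree is one, with or without a polynomial-time restriction. The quadratic dependence in the guarantee for HOST can be reduced to the additive term in its parent-recovery bound, and no smaller power is possible. Our instances rely on deliberate cancellations and a large exponent $C_\eta$. It remains open whether the factor $d^{-\eta}$ can be removed, and what the rate is when $p$ is comparable to $d$.

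## A Proofs for Indegree Bounds and Edge Strengthening

### A.1 Proof of Proposition 3.1

Let $\Gamma=(I-B)^{-1}-I$, so that $\sum_i\Gamma_{ij}^2=\Sigma_{jj}-1$. The maximum outdegree $\Delta$ is at most $\Omega_{\max}/B_{\min}^2$. Let $F$ consist of a node $i$ and its children. Row $i$ of $I-B$ is supported on $F$, so its restriction to $F$ is row $i$ of $(I+\Gamma_{FF})^{-1}$. For a child $j$, this gives

$$
-B_{ij}=\sum_{\ell=1}^{\Delta}(-1)^\ell(\Gamma_{FF}^\ell)_{ij}.
$$

The right side is a signed sum of at most $2^\Delta$ products, one for each sequence from $i$ to $j$ in $F$ that increases in a fixed compatible ordering. Apply Cauchy–Schwarz, sum over $i\in\mathrm{Pa}(j)$, and drop the restriction to $F$. We obtain

$$
|\mathrm{Pa}(j)|B_{\min}^2\le2^\Delta\sum_{\ell=1}^\Delta(\Sigma_{\max}-1)^\ell\le(2\Sigma_{\max})^\Delta.\qquad\square
$$

### A.2 Proof of Lemma 3.2

Multiply all variables by $\sqrt2$, and write $X_j=f_j+e_j$, where $f_j$ is the parental contribution and $e_j\sim N(0,2)$. For each $j$, take a balanced binary tree whose leaves are the parents of $j$ in $G^\circ$ and whose internal vertices are new nodes. If $j$ has at most one parent, use one internal vertex. Call the root $z_j$.

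Let $S_z$ be the sum of the variables at and below $z$. Define the new variables by prescribing these sums. For internal $z\ne z_j$, let $S_z$ be a fresh standard Gaussian $\varepsilon_z$. At the root, let $S_{z_j}=X_j/2+g_j$ with fresh $g_j\sim N(0,1/2)$. This map does not use the weights, and it gives

$$
X_z=-\sum_{w\text{ below }z}X_w+\varepsilon_z,\qquad
X_{z_j}=-\sum_{w\text{ below }z_j}X_w+\frac{f_j}2+\Bigl(\frac{e_j}2+g_j\Bigr),
$$

$$
X_j=X_{z_j}+\sum_{w\text{ below }z_j}X_w+\frac{f_j}2+\Bigl(\frac{e_j}2-g_j\Bigr).
$$

The variables $e_j/2\pm g_j$ are independent standard Gaussians, so these are structural equations with unit error variances. A weight $\beta\in[-1,1]$ appears only as $\pm1+\beta/2$.

A test pair $(x,y)$ of weight $\beta$ now gives weight $\beta/2$ to both $x\to z_y$ and $x\to y$. Add $X_x$ to both $X_{z_y}$ and $X_y$. Since $y$ is a sink and is the only child of $z_y$, this changes the weight of $x\to z_y$ to $1+\beta/2$ and changes no other weight.

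Each new variable was the difference between $S_z$ and at most two other subtree sums. Every final variable is therefore a signed sum of at most four variables of variance at most $12$, so $\Sigma_{\max}\le192$. The node and degree counts follow from the sizes and heights of the trees. $\square$

## B Proof of Theorem 4.1

### B.1 Setup

Put

$$
K=\lceil4/\eta\rceil+1,\qquad m=\Bigl\lfloor\frac{d-1}{2K}\Bigr\rfloor,\qquad n=\lceil m^{1-\eta/2}\rceil,\qquad\rho=\frac nm.
$$

For large $d$ we have $n\ge d^{1-\eta}$, so it suffices to treat this $n$. Each variable is identified with its vector of $n$ observations. Constants $C$ may depend on $\eta$, and $m$ is sufficiently large. Note that $n\rho^{K-1}\le C/m$.

A quantity is *negligible* if it is $O(m^{-k})$ for every $k$. By Cauchy–Schwarz, an event of negligible probability contributes negligibly to the mean of any variable whose second moment is polynomially bounded.

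### B.2 Auxiliary lemmas

A law $\mu$ is $\lambda$-log-concave if it has density $e^{-\psi}$ with $\psi-\lambda|\cdot|^2/2$ convex. Its marginals are then $\lambda$-log-concave and its covariance is at most $\lambda^{-1}I$ (Brascamp and Lieb, 1976). Moreover, every law $\nu$ satisfies (Otto and Villani, 2000)

$$
W_2^2(\nu,\mu)\le2\lambda^{-1}\mathrm{KL}(\nu\,\|\,\mu). \tag{2}
$$

**Lemma B.1 (Sign mixtures).** *Let $q_{t,\beta}=\frac{1+\beta}2N(t,I)+\frac{1-\beta}2N(-t,I)$ and $q_t=q_{t,0}$. In every dimension,*

$$
\mathrm{KL}(q_t\,\|\,q_{t'})\le C(|t|^2+|t'|^2)|t-t'|^2, \tag{3}
$$

$$
\mathrm{KL}(q_{t,\beta}\,\|\,N(0,I))\le|t|^4+2\beta^2|t|^2\qquad(|t|\le1). \tag{4}
$$

*Proof.* Convexity bounds the left side of (3) by $|t-t'|^2/2$, so assume $|t|,|t'|\le1$. The density of $q_t$ relative to $N(0,I)$ is $f_t(z)=e^{-|t|^2/2}\cosh\langle t,z\rangle\ge e^{-1/2}$. Its derivative in $t$ along $u$ is

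$$
e^{-|t|^2/2}\bigl(\langle u,z\rangle\sinh\langle t,z\rangle-\langle u,t\rangle\cosh\langle t,z\rangle\bigr),
$$

which has Gaussian $L^2$ norm at most $C|u||t|$. Integrating from $t'$ to $t$ and using $\mathrm{KL}\le\chi^2\le e^{1/2}\mathbb E(f_t-f_{t'})^2$ proves (3). For (4), the $\chi^2$ divergence equals $\cosh(|t|^2)-1+\beta^2\sinh(|t|^2)$. $\square$

The next lemma is a form of the concentration of typical projections (Sudakov, 1978).

**Lemma B.2 (Projections).** *Let $U\sim N(0,I_n)$ and let $D$ be a random matrix with $n$ rows. Suppose that $(RU,RD)$ has the law of $(U,D)$ for every orthogonal $R$. Put $\mathcal A=\mathbb E\|\mathbb E[UU^\top\mid D]\|$, which lies in $[1,n]$. For every unit vector $u$ and every $1$-Lipschitz $f$,*

$$
\mathrm{Var}\,\mathbb E[f(\langle u,U\rangle)\mid D]\le15\mathcal A/n.
$$

*Proof.* Let $F(r)=\mathbb Ef(rZ)$ for $Z\sim N(0,1)$. This function is $1$-Lipschitz. The variance is the squared $L^2$ distance between $\mathbb E[f(\langle u,U\rangle)\mid D]$ and $F(1)$. It does not depend on $u$, so take $u=g/|g|$ for an independent $g\sim N(0,I_n)$. We make three replacements.

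First replace $u$ by $g/\sqrt n$. The squared $L^2$ error is at most $\mathbb E(1-|g|/\sqrt n)^2\le2/n$. Given $D$, the resulting function of $g$ has squared Lipschitz constant at most $\|\mathbb E[UU^\top\mid D]\|/n$. By the Gaussian Poincaré inequality, replacing it by its mean $\mathbb E[F(|U|/\sqrt n)\mid D]$ costs at most $\mathcal A/n$. Replacing this mean by $F(1)$ costs at most $2/n$. The variance is thus at most $3(4+\mathcal A)/n$. $\square$

### B.3 Information decay along a chain

In the *chain model*, $\xi_0,\xi_K\sim N(0,I_n)$ and $\xi_1,\ldots,\xi_{K-1}\sim N(0,KI_n)$ are independent. With independent random signs $v_{ri}$ and errors $\zeta_{ri}\sim N(0,I_n)$, define, for $1\le r\le K$ and $1\le i\le m$,

$$
M_r=\sqrt{2K}(\xi_r-\xi_{r-1}),\qquad Y_{ri}=\frac{v_{ri}M_r}{\sqrt m}+\zeta_{ri},\qquad L_r=\frac1{\sqrt m}\sum_iv_{ri}Y_{ri}.
$$

Let $\mathbf Y_r$ be the matrix with columns $Y_{ri}$, and let $\mathbf Y=(\mathbf Y_1,\ldots,\mathbf Y_K)$.

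Given $(v,\mathbf Y)$, the law of $\xi$ depends only on $L$. Its rows are independent Gaussians with precision form

$$
z_0^2+z_K^2+K^{-1}\sum_{0<r<K}z_r^2+2K\sum_{r=1}^K(z_r-z_{r-1})^2.
$$

Minimizing over the interior coordinates gives the precision form of the endpoints. By symmetry it equals $a(z_0^2-2cz_0z_K+z_K^2)$ for some $a,c$. Its value at $(1,1)$ lies in $[2,3]$, and its value at $(-1,1)$ lies in $[10,11]$. Here linear interpolation gives the upper bounds and Cauchy–Schwarz gives the lower bounds. Hence

$$
3\le a\le7/2,\qquad7/13\le c\le9/13. \tag{5}
$$

Given $(v,\mathbf Y)$, the vectors $\xi_0$ and $\xi_K-c\xi_0$ are therefore independent, with coordinate variances $1/\{a(1-c^2)\}$ and $1/a$. The endpoints have conditional correlation $c$ when the signs are known. Without the signs, they are almost independent.

**Lemma B.3 (Chain decay).** *For $1\le r\le K$, the law $\mathcal L(\xi_r\mid\mathbf Y_{\le r})$ is symmetric, and it is $1/(2K)$-log-concave except with negligible probability. Moreover, $I(\xi_0;\xi_K\mid\mathbf Y)\to0$.*

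*Proof.* Up to a constant, the log-likelihood of block $r$ is

$$
\sum_i\log\cosh\bigl(\langle Y_{ri},M_r\rangle/\sqrt m\bigr)-|M_r|^2/2.
$$

It is even in $\xi$, which gives symmetry. Its Hessian in $M_r$ is at most $\mathbf Y_r\mathbf Y_r^\top/m-I$. Except with negligible probability, $\|\mathbf Y_r\|\le\sqrt m+C\sqrt n$, so this Hessian is everywhere at most $C\sqrt\rho\,I$. The prior is $1/K$-log-concave. The joint posterior, and hence each marginal, is therefore $1/(2K)$-log-concave.

Put $I_r=I(\xi_0;\xi_r\mid\mathbf Y_{\le r})$. Then $I_1\le I(\xi_0;\mathbf Y_1\mid\xi_1)\le\mathbb E|M_1|^2/2\le Cn$. Since $\xi_{r+1}$ is independent of $(\xi_0,\mathbf Y_{\le r})$,

$$
I_{r+1}\le I(\xi_0;\xi_{r+1},\mathbf Y_{r+1}\mid\mathbf Y_{\le r})=I(\xi_0;\mathbf Y_{r+1}\mid\mathbf Y_{\le r},\xi_{r+1}).
$$

Let $(z,z')$ be an optimal coupling of $\nu=\mathcal L(\xi_r\mid\xi_0,\mathbf Y_{\le r})$ and $\mu=\mathcal L(\xi_r\mid\mathbf Y_{\le r})$, independent of $\xi_{r+1}$. Set $t=\sqrt{2K/m}\,(\xi_{r+1}-z)$, and define $t'$ from $z'$ in the same way. Convexity and (3) give

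$$
I_{r+1}\le m\,\mathbb E\,\mathrm{KL}(q_t\,\|\,q_{t'})\le C\,\mathbb E\bigl[(|t|^2+|t'|^2)|z-z'|^2\bigr].
$$

Unconditionally, both $z$ and $z'$ have the law of $\xi_r$. Thus $|t|^2+|t'|^2\le C\rho$ except with negligible probability. By (2) and $\mathbb E\,\mathrm{KL}(\nu\|\mu)=I_r$, we get $I_{r+1}\le C\rho I_r$ plus a negligible term. Hence $I_K\le Cn\rho^{K-1}+o(1)\to0$. $\square$

### B.4 Modules that conceal their errors

A *module* is a network with random signs that takes an input $t\in\mathbb R^n$ and produces observed data $D=(Y,O)$. Here $Y\in\mathbb R^n$ is the output and $O$ collects the other observed nodes. Let $P_t$ be the law of all its variables, including the unobserved ones. We require a constant $\kappa$ and an unobserved vector $U$ with two properties.

- Under $P_0$, given the signs, the rows of $(U,D)$ are i.i.d. centered Gaussian, and $Y,U$ are independent $N(0,I_n)$ vectors.
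- The likelihood ratio is $dP_t/dP_0=\exp\{\langle t,Y+\kappa U\rangle-(1+\kappa^2)|t|^2/2\}$.

Under $P_t$, the vectors $Y\sim N(t,I_n)$ and $U\sim N(\kappa t,I_n)$ are then independent. Write $\Pi_Y$ for the law of $O$ given $Y$ under $P_0$. The corresponding law under $P_t$ has density

$$
\Phi_t=\mathbb E_0\bigl[e^{\kappa\langle t,U\rangle-\kappa^2|t|^2/2}\mid D\bigr]
$$

relative to $\Pi_Y$. By data processing, its divergence from $\Pi_Y$ is at most $\kappa^2|t|^2/2$. The *exposure* of the module is $\mathcal A=\mathbb E_0\|\mathbb E_0[UU^\top\mid D]\|$.

**Level zero.** An *amplifier* is a complete $m$-ary tree of depth $H=h+h'$, where the constants $h,h'$ are fixed in B.5. Vertices at depths $1,\ldots,h$ carry independent random signs $e_b$, and all other vertices have $e_b=1$. Let $s_b$ be the product of the signs from the root to $b$. Given an input $t_l$ at each leaf $l$, set

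$$
Y_l=\alpha s_lt_l+\omega_l,\qquad Y_b=\frac1{\sqrt{2m}}\sum_{b'\text{ directly below }b}e_{b'}Y_{b'}+\omega_b,\qquad\alpha=(2/m)^{H/2}.
$$

The independent Gaussian errors have covariance $I_n$ at leaves and $I_n/2$ elsewhere. Let $\bar t_b$ be the average of the leaf inputs in the subtree of $b$. Given the signs, a vertex at depth $i$ satisfies

$$
Y_b\sim N\bigl(s_b(2/m)^{i/2}\bar t_b,\ I_n\bigr). \tag{6}
$$

The level-zero module sets every $t_l=t$ and outputs the root $Y$. Its likelihood ratio is $\exp\{\langle t,S\rangle-2^H|t|^2/2\}$, where $S=\alpha\sum_ls_lY_l$. Under $P_0$, each coordinate of $S$ has variance $2^H$ and covariance $1$ with the corresponding coordinate of $Y$. Both properties therefore hold with $\kappa^2=2^H-1$ and $U=(S-Y)/\kappa$.

**Cells.** A *cell* over a module draws $\xi$ and $v$ as in the chain model, and runs $Km$ independent copies of the module with inputs $v_{ri}M_r/\sqrt m$. Denote their outputs by $\mathbf Y=(Y_{ri})$ and their other data by $\mathbf O=(O_{ri})$. Then $(\xi,v,\mathbf Y)$ follows the chain model.

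Using fresh noise, the cell finally draws $\xi'=(\xi_0',\xi_K')$ from the chain-model law of $(\xi_0,\xi_K)$ given $L$. Thus $\xi'$ is a linear function of the $Y_{ri}$ with coefficients $O(m^{-1/2})$, plus Gaussian noise. Also, $(v,\mathbf Y,\xi')$ has the law of $(v,\mathbf Y,\xi_0,\xi_K)$.

**Higher levels.** The level-$(\ell+1)$ module with input $t$ is a cell over the level-$\ell$ module, with the means of $\xi_0$ and $\xi_K$ shifted to $t$ and $-t/c$. The rule for drawing $\xi'$ is unchanged. The output is $\xi_0'$, and the other observed data are $(\mathbf Y,\mathbf O)$.

The likelihood ratio is $\exp\{\langle t,S\rangle-(1+c^{-2})|t|^2/2\}$, where $S=\xi_0-\xi_K/c$. Put $\kappa=1/c$ and $U=c(S-\xi_0')$. Under $P_0$, given $(v,\mathbf Y)$, both $\xi_0$ and $\xi_0'$ are independent of $S$ and they have the same law. Therefore

$$
(v,\mathbf Y,\xi_0',U)\overset d=(v,\mathbf Y,\xi_0,-\xi_K). \tag{7}
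$$

The same holds conditionally on the signs inside the submodules, so both module properties follow.

**Lemma B.4 (Information in submodules).** *An unshifted cell over a module with exposure $\mathcal A$ satisfies*

$$
I(\xi,\xi';\mathbf O\mid\mathbf Y)\le C\mathcal A\rho\log^2m.
$$

*Proof.* Let $\mathcal G_{ri}$ be generated by $\xi,\xi',\mathbf Y$ and the pairs $(v_{r'i'},O_{r'i'})$ with $(r',i')\ne(r,i)$. Use $\bigotimes\Pi_{Y_{ri}}$ as a reference law. The chain rule and convexity give

$$
I(\xi,\xi';\mathbf O\mid\mathbf Y)\le\sum_{r,i}\mathbb E\,\mathrm{KL}\bigl(\mathcal L(O_{ri}\mid\mathcal G_{ri})\,\|\,\Pi_{Y_{ri}}\bigr). \tag{8}
$$

Fix $(r,i)$, and write $Y=Y_{ri}$, $t=M_r/\sqrt m$ and $\beta=\mathbb E[v_{ri}\mid\mathcal G_{ri}]$. The conditional law in (8) has density $\Phi^++\beta\Phi^-$, where $\Phi^\pm=(\Phi_t\pm\Phi_{-t})/2$.

We have $\beta=\tanh(\langle t,Y\rangle+J)$, where $J$ is half the log-likelihood ratio for $v_{ri}$ supplied by $\xi'$. Given $(\xi,v,\mathbf Y)$, the variable $v_{ri}J$ is $N(s,s)$ with $s\le C|Y|^2/m$. Gaussian tail bounds show that, except with negligible probability,

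$$
|t|^2\le C\rho,\qquad|\langle t,Y\rangle|\le1,\qquad\beta^2\le C\rho\log^2m. \tag{9}
$$

The divergence in (8) is always at most $\kappa^2|t|^2/2$, so the complement of (9) contributes negligibly. Given $t$, the law of $Y$ is $q_t$, and on (9) its density relative to $N(0,I_n)$ is at most $2$. Using $\mathrm{KL}\le\chi^2$, each summand in (8) is, up to a negligible term, at most

$$
C\sup_{|t|^2\le C\rho}\bigl\{\mathbb E_0(\Phi^+-1)^2+\rho\log^2m\ \mathbb E_0(\Phi^-)^2\bigr\}.
$$

For $t\ne0$, put $\tau=\kappa|t|$ and $Z=\langle t/|t|,U\rangle$. Then $\Phi^+$ and $\Phi^-$ are the conditional means of $e^{-\tau^2/2}\cosh(\tau Z)$ and $e^{-\tau^2/2}\sinh(\tau Z)$, whose expectations are $1$ and $0$. Clipping $Z$ to $[-\log m,\log m]$ changes these functions negligibly in $L^2$. After clipping, their Lipschitz constants are at most $C\tau^2\log m$ and $C\tau$. Lemma B.2 bounds each summand by $C\mathcal A\rho^2\log^2m/n$. There are $Km$ summands. $\square$

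**Lemma B.5 (Bounded exposure).** *The level-$K$ module has exposure at most $C$.*

*Proof.* Let $\mathcal A_\ell$ be the exposure at level $\ell$. At level $\ell+1$ under $P_0$, put $\mu=\mathcal L(U\mid\mathbf Y)$ and $\nu=\mathcal L(U\mid\xi_0',\mathbf Y,\mathbf O)$. By (7) and Lemma B.3, $\mu$ is centered and, except with negligible probability, $1/(2K)$-log-concave. In that case an optimal coupling and (2) give

$$
\|\mathbb E_\nu UU^\top\|\le2\|\mathbb E_\mu UU^\top\|+2W_2^2(\nu,\mu)\le4K+8K\,\mathrm{KL}(\nu\,\|\,\mu).
$$

Moreover,

$$
\mathbb E\,\mathrm{KL}(\nu\,\|\,\mu)=I(U;\xi_0'\mid\mathbf Y)+I(U;\mathbf O\mid\xi_0',\mathbf Y).
$$

The first term is $o(1)$ by (7) and Lemma B.3. Lemma B.4 bounds the second, since $U$ is a function of $(\xi,\xi')$. Hence $\mathcal A_{\ell+1}\le C+C\mathcal A_\ell\rho\log^2m$. Starting from $\mathcal A_0\le n$ gives $\mathcal A_K\le C+Cn(\rho\log^2m)^K\le C$. $\square$

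**The ideal network.** Take an unshifted cell over the level-$K$ module. Lemmas B.3–B.5 give

$$
I(\xi_K';\xi_0',\mathbf O\mid\mathbf Y)\le I(\xi_0;\xi_K\mid\mathbf Y)+C\rho\log^2m\to0.
$$

By Pinsker's inequality, redrawing $\xi_K'$ from $\mathcal L(\xi_K'\mid\mathbf Y)$ changes the law of $(\mathbf Y,\mathbf O,\xi')$ by $o(1)$ in total variation. That conditional law is symmetric, so

$$
\mathrm{TV}\bigl(\mathcal L(\mathbf Y,\mathbf O,\xi_0',\xi_K'),\ \mathcal L(\mathbf Y,\mathbf O,\xi_0',-\xi_K')\bigr)\to0. \tag{10}
$$

Add two observed nodes,

$$
X_x=\sqrt{a(1-c^2)}\,\xi_0',\qquad X_y=\sqrt a\,(c\xi_0'\pm\xi_K').
$$

Recall that, given $L$, the vector $\sqrt a(\xi_K'-c\xi_0')$ has covariance $I_n$ and is independent of $\xi_0'$. With the minus sign, $y$ therefore has no edge from $x$. With the plus sign, the edge $x\to y$ has weight $2c/\sqrt{1-c^2}$, which lies in $[1,2]$ by (5). In both cases $x$ and $y$ have unit error variance. By (10), the two laws of the observed data are at distance $o(1)$.

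Rescale the other observed nodes by fixed constants so that they too have unit error variance. Given the signs, a module whose input has variance $w$ per observation passes inputs of variance at most $C(1+w)/m$ to its submodules. All inputs thus have variance $O(1/m)$. By (5) and (6), every observed node has variance at most $5.2$. All weights between observed nodes, other than that of $x\to y$, are $O(m^{-1/2})$.

### B.5 Removing the latent variables

Latent variables enter the structural equations of the ideal network only through the amplifier inputs. Let $\Xi$ be the standard Gaussian matrix whose columns are the standardized, unshifted vectors $\xi_r$ of all cells. Amplifier $k$ has input $\Xi\gamma_k$, where $\gamma_k$ depends only on the signs $v$ of the cells and $|\gamma_k|\le1$.

Put $Q=m^{K+2}$. There are at most $Q$ amplifiers, and $\Xi$ has at most $Q$ columns. Each node downstream of the amplifiers is a linear function of their outputs plus independent noise, with coefficients of $\ell_1$ norm at most $(C\sqrt m)^{K+1}\le Q$.

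Set $R=m^5Q$ and $h'=3K+15$, so that $m^{h'}=m^9Q^3$. Choose the constant $h$ so large that

$$
R^3\rho^{h/2}\le1/(mQ). \tag{11}
$$

The next lemma shows that an amplifier responds essentially only to averages of its inputs. It uses decay of information about signs along a tree, as in Evans et al. (2000).

**Lemma B.6 (Averaging of inputs).** *Suppose that $|t|\le2\sqrt n$, that $|t_l|\le R$ at all leaves, and that $|\bar t_u-t|\le1/(mQ)$ at all vertices $u$ of depth $h$. Then the law of the amplifier data is within $C/(mQ)$ in total variation of its law when every input equals $t$.*

*Proof.* We first show that the data say little about $s_u$. Let $b_0,\ldots,b_h=u$ be the path from the root, and write $s_i=s_{b_i}$, with $s_0=1$. Given all data and all signs $e_b$ off this path, the law of $(s_1,\ldots,s_h)$ is proportional to

$$
\exp\Bigl\{\sum_{i=1}^h(J_is_{i-1}s_i+F_is_i)\Bigr\}.
$$

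In terms of the true signs and errors, the coefficients are

$$
J_i=\sqrt{2/m}\,\langle Y_{b_i},\omega_{b_{i-1}}\rangle+e_{b_i}|Y_{b_i}|^2/m,\qquad F_i=\alpha\sum_ls_is_l\langle t_l,Y_l\rangle,
$$

where the sum is over leaves whose route from the root last meets the path at $b_i$.

By (6), every fixed $L^q$ norm of $J_i$ is $O(\sqrt\rho)$. Given the signs, $s_iF_i$ is $N(w,w)$ with $w\le2^Hm^{-i}R^2$. Every fixed $L^q$ norm of $F_i$ is thus $O(R^2\rho^{i/2})$.

Let $\beta_i$ be the absolute mean of $s_i$ when the sum in the exponent is stopped at $i$, with $\beta_0=1$. Summing out the earlier signs adds to $F_i$ a term of magnitude $\operatorname{artanh}(\beta_{i-1}\tanh|J_i|)\le\beta_{i-1}|J_i|$. Hence $\beta_i\le|F_i|+|J_i|\beta_{i-1}$. Iteration and Hölder's inequality yield

$$
\mathbb E\beta_h^2\le CR^4\rho^h. \tag{12}
$$

Now compare the given inputs with those obtained by replacing each $t_l$ below $u$ by $\bar t_u$, for every $u$. Let $Y_u^\perp$ collect the deviations of the leaf values below $u$ from their average. Let $D_0$ collect these averages, the errors of internal vertices at depths at least $h$, and the values at depths less than $h$. Since no random signs occur below depth $h$, the data are a fixed bijective function of $(D_0,(Y_u^\perp)_u)$.

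Given the signs, these components are independent, and $D_0$ has the same law under both input patterns. The vector $Y_u^\perp$ has identity covariance on the zero-sum subspace. Its mean is zero under the averaged inputs. Under the given inputs its mean is $s_u\delta_u$, where $|\delta_u|^2\le2^Hm^{-h}R^2\le1$.

Reveal $D_0$ and then the $Y_u^\perp$ one at a time. By Jensen's inequality, (12) bounds the second moment of the conditional mean of $s_u$ at each step. The chain rule and (4) bound the divergence between the two laws by

$$
\sum_u\bigl(|\delta_u|^4+CR^4\rho^h|\delta_u|^2\bigr)\le CR^6\rho^h.
$$

Finally, replacing every $\bar t_u$ by $t$ costs divergence at most $2^H\max_u|\bar t_u-t|^2$, even if the signs are revealed. Pinsker's inequality and (11) finish the proof. $\square$

**Observed sources.** Add $Q_1=m^3Q$ independent *source trees* with branching number $\Delta=\lceil\log_2m\rceil$. Each root is standard Gaussian, and each other node equals half its parent plus a standard Gaussian error. All their variances are at most $4/3$. The trees have depth $k_1+k_2$, where

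$$
m^5Q^2\le Q_2:=\Delta^{k_1}\le m^6Q^2,\qquad Qm^h\le\Delta^{k_2}\le Qm^{h+1}.
$$

Since $\Delta\to\infty$, we have $2^{k_1+k_2}=m^{o(1)}$.

Call the $Q_2$ nodes at depth $k_1$ of a tree its *taps*. The sum of its taps has standard deviation $\varsigma\ge Q_22^{-k_1}$. Let $Z_j$ be this sum for tree $j$, divided by $\varsigma$. Then $\mathbf Z=(Z_j)$ is an $n\times Q_1$ standard Gaussian matrix.

Draw a matrix $\mathbf W$ with $Q_1$ rows, one column for each column of $\Xi$, and independent $N(0,1/Q_1)$ entries. The event $\|\mathbf W\|^2\le1.1$ has probability $1-o(1)$. Put $w_k=\mathbf W\gamma_k$.

Consider amplifier $k$ and one of its vertices $u$ at depth $h$. For each tap of each tree $j$, reserve a previously unused terminal node $X_{\rm term}$ below that tap and a previously unused leaf $l$ below $u$. This is possible because $\Delta^{k_2}\ge Qm^h$ and $m^{h'}\ge Q_1Q_2$. Give that leaf the input

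$$
t_l=m^{h'}2^{k_2}\varsigma^{-1}w_{kj}X_{\rm term}. \tag{13}
$$

Give all remaining leaves input zero, and keep all other structural equations. For fixed signs and $\mathbf W$, this is a Gaussian DAG model in which every node is observed.

**Closeness to the ideal network.** Suppose that $\|\mathbf W\|^2\le1.1$. The coefficient in (13) has magnitude at most $m^{4+o(1)}Q$. A terminal node equals $2^{-k_2}$ times its tap plus noise of variance at most $4/3$, and these noises are independent for different taps. Hence $\bar t_u-\mathbf Zw_k$ is centered Gaussian, with variance per observation at most

$$
\tfrac43|w_k|^2\,4^{k_1+k_2}/Q_2\le m^{-4}Q^{-2}. \tag{14}
$$

A union bound shows that, except with negligible probability, every amplifier satisfies the hypotheses of Lemma B.6 with $t=\mathbf Zw_k$. Given the source trees, $\mathbf W$ and the signs $v$, the amplifiers are independent. Replacing all their inputs by $\mathbf Z\mathbf W\gamma_k$ therefore changes the joint law by at most $C/m+o(1)$ in total variation. Downstream nodes are generated from the outputs and $v$ by the same rule in both cases.

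Given the source trees, the columns of $\mathbf Z\mathbf W$ are independent $N(0,\mathbf Z\mathbf Z^\top/Q_1)$ vectors. By the product formula for a Wishart determinant and Jensen's inequality, the expected divergence of one column from $N(0,I_n)$ is

$$
-\frac12\sum_{i=0}^{n-1}\mathbb E\log\frac{\chi^2_{Q_1-i}}{Q_1}\le\frac12\sum_{i=0}^{n-1}\log\frac{Q_1}{Q_1-i-2}\le\frac{Cn^2}{Q_1}.
$$

The total over all columns is $O(1/m)$. We may thus replace $\mathbf Z\mathbf W$ by an independent $\Xi$ at a cost of $o(1)$. The observed data are consequently within $o(1)$ of the ideal data accompanied by independent source trees.

**Variance and weight bounds.** Fix the signs and a matrix $\mathbf W$ with $\|\mathbf W\|^2\le1.1$. Replacing $\Xi$ by $\mathbf Z\mathbf W$ multiplies each ideal variance by at most $1.1$. By (14) and the $\ell_1$ bound above, using (13) then changes standard deviations by $o(1)$ at amplifier depths at most $h$ and at all downstream nodes. At greater depths, (6) shows that the inputs contribute standard deviation at most $CRm^{-h/2}=o(1)$. All variances are therefore at most $6$. The edges into amplifier leaves have weights of magnitude at most $\alpha R=o(1)$.

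### B.6 Completion of the proof

Let $G^\circ$ contain all edges of the fully observed network except $x\to y$. It does not depend on the signs or on $\mathbf W$. It has $m^{O(1)}$ nodes and indegree at most $Km$. Each nonterminal node of a source tree has $\Delta$ children, each with a single parent. Every other node has at most two children.

Draw the signs at random, and draw $\mathbf W$ conditionally on $\|\mathbf W\|^2\le1.1$. The conditioning changes the mixture laws by $o(1)$. The two choices in the definition of $X_y$ now give two priors on admissible models with test pair $(x,y)$. Their mixture laws are at distance $o(1)$ by (10) and B.5.

Apply Lemma 3.2. The resulting graphs differ exactly in $x\to y$, and their indegree is at most $2Km+1\le d$. For large $d$ their outdegree is at most $3\log_2d$, so $\Omega_{\max}\le1+12\log_2d\le20\log d$. They have at most $d^{C_\eta}$ nodes, and adding isolated nodes gives any larger $p$. $\square$

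## C Proofs of the Recovery and Minimax Bounds

### C.1 Proof of Theorem 4.2

We use Theorem 4.2 of Shin et al. (2026), in the uniform form proved in their Appendix B.3. For a universal $C_0$, suppose that $n'\ge C_0(d+\log p)$ and $C_0\sqrt{\Sigma_{\max}\Omega_{\max}\log p/n'}\le\vartheta<B_{\min}/2$. Then, with probability at least $1-p^{-2}$, structural thresholding on $n'$ observations returns every true parent set along all compatible orderings simultaneously.

Apply this on $I_1$. On its event, $P_j(\pi)=\mathrm{Pa}(j)$ whenever $\pi$ begins a compatible ordering and $j$ is a source.

The score of $j$ computed with its true parents has law $\sigma_j^2\chi_\nu^2/\nu$, with $\nu\ge n/4$. Chi-square tail bounds show that all $p$ such scores are at most $\sigma_j^2+\tau_\star/4$, except with probability $p^{-2}/2$.

For nonsources we follow the conditioning argument of Shin et al. For a node $f$, let $A_f$ be the complement of $f$ and its descendants. This set is ancestral and $f$ is its only source. Every descendant $k\ne f$ therefore has $\mathrm{Var}(X_k\mid X_{A_f})\ge\sigma_f^2+\tau_\star$.

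Let $\pi^{f,r}$ be the first $r$ choices of the algorithm when its candidates are restricted to $A_f$. This list and $P_k(\pi^{f,r})\subseteq A_f$ are determined by the first fold and the columns $A_f$ of the second fold. Given these data, the residual sum of squares of $k$ is a scaled noncentral chi-square variable. Its score is thus infinite or stochastically dominates $(\sigma_f^2+\tau_\star)\chi_\nu^2/\nu$ for some $\nu\ge n/4$. A union bound over at most $p^3$ triples $(f,r,k)$ shows that all these scores exceed $\sigma_f^2+3\tau_\star/4$, except with probability $p^{-2}/2$.

Suppose that all three events hold, and that $k$ is the first nonsource selected. It has an ancestor $f$ that is a source at that step. All earlier choices lie in $A_f$, so the current list is $\pi^{f,r}$ for some $r$. The score of $f$ is then smaller than that of $k$, a contradiction. The ordering and all parent sets are therefore correct. The algorithm evaluates $O(p^2)$ candidates, each in polynomial time. $\square$

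### C.2 Proof of Corollary 4.3

The first upper bound is Theorem 4.2 with $\tau_\star=1/4$ and $\vartheta=1/5$. The lower bound $d^{1-\eta}$ is Theorem 4.1.

For the term $T\log p$, we adapt an example of Daskalakis et al. (2025) to bounded variances. Let $k=\lfloor T/20\rfloor$. A component consists of a root $x$, nodes $X_i=X_x+\varepsilon_i$ for $i\le k$, and a sink $y$. In its null form, $X_y=k^{-1}\sum_iX_i+\varepsilon_y$. In its alternative form, $X_y=X_x+\varepsilon_y$. The divergence between the two forms is $1/(2k)$ per observation.

Both forms are admissible with test pair $(x,y)$. After Lemma 3.2, a component has $3k+2\le d$ nodes and $\Omega_{\max}\le1+4(2k+2)\le T$. Take $\lfloor p/d\rfloor\ge\sqrt p$ components, add isolated nodes as needed, and put one uniformly chosen component in its alternative form. The graph determines this choice, and the data carry information at most $n/(2k)$ about it. Fano's inequality gives $n^*\gtrsim T\log p$.

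For the second display, apply the first lower bound with $\eta=1/2$ and $d=\lfloor e^{T/20}\rfloor$. The upper bound follows from Theorem 4.2, since Proposition 3.1 bounds the indegree by $4\cdot400^{4T}$. $\square$
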